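# Projected solutions of generalized quasivariational problems with noncompact range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castellani, Giuli, Milasi and Scopelliti obtained projected solutions of generalized quasivariational inequalities on an approximatively compact convex subset of a Banach space when the constraint map has relatively compact range, and they proposed to weaken this requirement. Keeping their other assumptions, we determine the weakest condition on the range alone that guarantees a projected solution: the range must contain no closed topological copy of a half-line. For a separable convex set and continuous constraint maps with compact convex values in an arbitrary prescribed set, we also compute the exact worst-case error in the projection. Both results rest on an extension of the Schauder theorem, which implies that a metrizable absolute retract has the fixed point property if and only if it contains no closed half-line. An application to quasiconvex quasioptimization is given.

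*Keywords:* Generalized quasivariational inequality; Projected solution; Rayless set; Fixed point property; Quasioptimization

## 1. Introduction

Throughout the paper $X$ is a real Banach space with dual $X^*$ and closed unit ball $B$. Given $\Phi:X\rightrightarrows X^*$ and $D\subseteq X$, a point $y\in D$ solves the generalized variational inequality $GVI(\Phi,D)$ if

$$\exists y^*\in\Phi(y)\ \text{ with }\ \langle y^*,z-y\rangle\ge0,\qquad\forall z\in D.$$

Letting the feasible set depend on the unknown through a map $K:C\rightrightarrows X$, with $C\subseteq X$ nonempty, gives the generalized quasivariational inequality $GQVI(\Phi,K)$ of Chan and Pang [1]. If $K$ does not send $C$ into itself, it may have no fixed point. For this situation, Aussel, Sultana and Vetrivel [2] called $\bar x\in C$ a *projected solution* when some $\bar y\in X$ satisfies

- ▷ $\|\bar x-\bar y\|=\operatorname{dist}(\bar y,C)$;
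- ▷ $\bar y$ solves $GVI(\Phi,K(\bar x))$.

Existence has been studied in finite dimension in [2–4] and in infinite dimension in [5–8]. Our starting point is Theorem 3.1 of Castellani, Giuli, Milasi and Scopelliti [8]. It concerns the pairs $(\Phi,K)$, here called *admissible*, such that

(i) $K$ is lower semicontinuous, has closed graph, and has nonempty convex values;

(ii) the restriction of $\Phi$ to $K(C)$ is norm-to-weak\* upper semicontinuous, and its values are nonempty, convex and weak\*-compact.

That theorem provides a projected solution if $C$ is approximatively compact and convex and $K(C)$ is relatively compact. The concluding section of [8] sets the task of weakening the last assumption. It cannot simply be deleted.

**Example 1.1.** Let $X=\ell_2$, $C=B$ and $K(x)=\{2k(x)\}$, where

$$k(x)=\big(\sqrt{1-\|x\|^2},x_1,x_2,\dots\big)$$

is the fixed point free map associated with Kakutani [9]. Since $\|k(x)\|=1$, a projected solution would be a fixed point of $k$. So there is none, whatever $\Phi$ is.

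A similar shift of the coordinates can also be harmless.

**Example 1.2.** Let $X=\ell_2$, with unit vectors $e_n$, and $C=B$. Let $K(x)$ be the segment $[k(x),2k(x)]$, where

$$k(x)=\Big(\big(\tfrac34-\sup_n x_n\big)^+,\ 4\big(x_1-\tfrac34\big)^+,\ 4\big(x_2-\tfrac34\big)^+,\dots\Big).$$

The set $K(e_n)=[e_{n+1},2e_{n+1}]$ projects onto $e_{n+1}$. Hence $K(C)$ is not relatively compact, and the composition of $K$ with the projection is not condensing and has no compact iterate. However, $k(x)$ has at most one nonzero coordinate, so $K(C)\subseteq\bigcup_n[0,2e_n]$. We shall see that this inclusion forces a projected solution for every $\Phi$ satisfying (ii).

Call $Z\subseteq X$ *rayless* if it contains no closed subset of $X$ homeomorphic to $[0,\infty)$. Our main results are the following.

- ▷ The theorem of [8] holds for all admissible pairs with $K(C)\subseteq Z$, on all approximatively compact convex sets $C$, if and only if $Z$ is rayless (Theorem 3.2).
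- ▷ Let $C$ be separable and convex, and let $Z\ne\emptyset$ be arbitrary. Consider the admissible pairs for which $K$ is continuous with compact values in $Z$. Require $\bar y$ to solve $GVI(\Phi,K(\bar x))$ exactly, and take the infimum of the error $\|\bar x-\bar y\|-\operatorname{dist}(\bar y,C)$. The supremum of this infimum over all such pairs equals
$$\sup_\gamma\ \inf_{x\in C}\ \liminf_{t\to\infty}\big(\|x-\gamma(t)\|-\operatorname{dist}(\gamma(t),C)\big),$$
where $\gamma$ runs over the continuous maps $[0,\infty)\to Z$ (Theorem 3.4).

No monotonicity is used. Both results come from a fixed point alternative that has no compactness hypothesis (Theorem 3.1).

Closed half-lines were used as an obstruction to fixed points by Klee [10], who showed that a convex subset of a normed space has the fixed point property only if it is compact. Okhezin [11] studied rayless spaces and proved fixed point theorems for rayless polyhedra. Our alternative shows that Klee's obstruction is the only one in every metrizable absolute retract (Corollary 3.1). We are not aware of an earlier proof in this generality.

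Section 2 collects the terminology and three elementary lemmas. Section 3 contains the main results, a comparison with earlier work, and examples with explicit sharp constants. Section 4 treats quasioptimization, and Section 5 concludes.

## 2. Notations and definitions

We write $\operatorname{co}$, $\operatorname{cl}$ and $\operatorname{gph}$ for convex hull, closure and graph. Subsets of normed spaces carry the relative topology. A *polytope of* a convex set $Y$ is the convex hull of finitely many points of $Y$.

Semicontinuity of set-valued maps has its usual meaning, as in [8, Section 2]. If $K$ is upper semicontinuous with compact values, $x_n\to x$ in $C$ and $y_n\in K(x_n)$, then $\{y_n\}$ has a convergent subsequence. An admissible pair is *regular* if $K$ is also upper semicontinuous with compact values.

For $x\in C$ and $y\in X$ put

$$\Delta(x,y)=\|x-y\|-\operatorname{dist}(y,C)\ge0 .$$

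This function is continuous, and it is convex and $1$-Lipschitz in $x$. The metric projection is $P_C(y)=\{x\in C:\Delta(x,y)=0\}$, written $p_C(y)$ when it is single-valued. The set $C$ is *approximatively compact* if, for each $y$, every sequence $\{x_n\}\subseteq C$ with $\Delta(x_n,y)\to0$ has a subsequence converging in $C$.

Besides the Brouwer theorem and the paracompactness of metric spaces, we use three classical facts.

- ▷ *Michael's theorem* [12, Theorem 3.2″]. A lower semicontinuous map from a metric space to a Banach space with nonempty closed convex values has a continuous selection.
- ▷ *The minimax theorem* [13]. If $A\subseteq X^*$ is nonempty, convex and weak\*-compact and $D\subseteq X$ is nonempty and convex, then $\inf_{z\in D}\max_{y^*\in A}\langle y^*,z\rangle=\max_{y^*\in A}\inf_{z\in D}\langle y^*,z\rangle$.
- ▷ *König's lemma.* An infinite connected graph whose vertices have finite degree contains an infinite path with distinct vertices.

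Let $M$ be a metric space. A *curve* in $M$ is a continuous map $\gamma:[0,\infty)\to M$. It *escapes in $M$* if there is no sequence $t_n\to\infty$ for which $\gamma(t_n)$ converges in $M$. Equivalently, each point of $M$ has a neighborhood that $\gamma$ eventually avoids. A *ray of $M$* is a closed subset of $M$ homeomorphic to $[0,\infty)$. A subset of $M$ is *rayless* if it contains no ray of $M$. For subsets of $X$ the ambient space is always $X$.

**Lemma 2.1.** *A set $Z\subseteq M$ is rayless if and only if no curve in $Z$ escapes in $M$.*

**Proof.** A homeomorphism of $[0,\infty)$ onto a ray escapes. Conversely, let $\gamma$ be an escaping curve in $Z$. The compact sets $A_n=\gamma([n,n+1])$ form a locally finite family, so each of them meets only finitely many others. Put $n_0=0$, let $n_{k+1}>n_k$ be the largest $n$ with $A_n\cap A_{n_k}\neq\emptyset$, and set $D_k=A_{n_k}$. Then $D_k\cap D_j=\emptyset$ for $j\ge k+2$.

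Choose $b_k\in D_k\cap D_{k+1}$. For $k\ge1$ the points $b_{k-1}$ and $b_k$ are distinct. They are joined by an arc $J_k\subseteq D_k$, because a path-connected metric space is arcwise connected.

Let $c_0=b_0\in J_1\setminus J_2$. Given $c_{k-1}\in J_k\setminus J_{k+1}$, follow $J_k$ from $c_{k-1}$ towards $b_k$ until the first point $c_k$ of $J_{k+1}$, and call this subarc $I_k$. Then $c_k\notin J_{k+2}$, so the construction continues. We have $I_k\cap I_{k+1}=\{c_k\}$, nonconsecutive arcs are disjoint, and the family $\{I_k\}$ is locally finite. Its union is therefore a ray contained in $Z$. □

Relatively compact sets are rayless. So is every *star* $\bigcup_n[0,v_n]$, where the nonzero vectors $v_n$ have distinct directions. Indeed, suppose that a curve $\gamma$ in the star does not vanish at arbitrarily large times. Then $\gamma/\|\gamma\|$ is eventually continuous with countable range, hence constant, and $\gamma$ remains in one compact segment. A star can be unbounded, even in $\mathbb R^2$. On the other hand, a closed convex rayless set is compact [10].

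The next lemma is the standard gluing argument used, for instance, by Browder [14].

**Lemma 2.2.** *Let $Y$ be a convex subset of a normed space and let $\Gamma:M\rightrightarrows Y$ have convex values. If $\Gamma$ has a continuous selection near each point, then it has a continuous selection on $M$. If the local selections are constant, the global one can be chosen to send a neighborhood of each point into a polytope of $Y$.*

**Proof.** Combine the local selections by a locally finite partition of unity subordinate to their open domains. □

**Lemma 2.3.** *If a curve $\sigma$ escapes in $M$, there is a continuous $h:M\to[0,\infty)$ with $\sigma(h(x))\ne x$ for all $x\in M$.*

**Proof.** Apply Lemma 2.2 to $\Gamma(x)=\{s\ge0:\sigma(t)\ne x\text{ for all }t\ge s\}$, which has a constant selection near each point. □

## 3. Existence results for $GQVI(\Phi,K)$

We begin with the fixed point theorem on which everything else depends. The cutoff in Step 3 of its proof is the familiar device behind the Leray–Schauder alternative [15]. The dichotomy between a solution and an unending path recalls complementarity theory [16].

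**Theorem 3.1.** *Let $Y$ be a nonempty convex subset of a normed space and let $T:Y\to Y$ be continuous. Then $T$ has a fixed point, or there is a curve $\gamma$ in $Y$ such that $T\circ\gamma$ escapes in $Y$.*

**Proof.** Assume that $T$ has no fixed point. All topological notions refer to $Y$.

*Step 1: a locally finite dimensional perturbation.* The function

$$\varepsilon(z)=\inf_{y\in Y}\big(\|y-z\|+\|T(y)-z\|\big)$$

is Lipschitz on $Y$. It is positive, since $\varepsilon(z)=0$ would imply $T(z)=z$. Apply Lemma 2.2 to $z\mapsto\{w\in Y:\|w-z\|<\varepsilon(z)\}$. We obtain a continuous $a:Y\to Y$ that locally takes values in a polytope of $Y$ and satisfies $\|a(z)-z\|<\varepsilon(z)$.

The map $A=a\circ T$ has no fixed point. Indeed, if $y=A(y)$ and $z=T(y)$, then $\varepsilon(z)\le\|y-z\|=\|a(z)-z\|<\varepsilon(z)$.

*Step 2: a graph with finite degrees.* Fix $y_0\in Y$. The set

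$$S=\{y\in Y:\ y\in[y_0,A(y)]\}$$

is closed and contains $y_0$. Choose a locally finite open cover $\{N_i\}$ of $Y$ such that each $a(N_i)$ lies in a polytope $\Pi_i$ of $Y$, and choose closed sets $F_i\subseteq N_i$ that still cover $Y$. The set $S\cap T^{-1}(\operatorname{cl}N_i)$ is closed and lies in $\operatorname{co}(\{y_0\}\cup\Pi_i)$, so it is compact.

For each $i$, cover the compact set $S\cap T^{-1}(F_i)$ by finitely many convex open subsets of $Y$ contained in $T^{-1}(N_i)$. Let $\{V_j\}_{j\in J}$ be the indexed family of all the sets so chosen. It has three properties:

- ▷ it covers $S$;
- ▷ each $S\cap V_j$ lies in a compact subset of $Y$;
- ▷ the family $\{T(V_j)\}_{j\in J}$ is locally finite, and hence, by continuity of $T$, so is $\{V_j\}_{j\in J}$.

Join two distinct indices $j,j'$ by an edge if $S\cap V_j\cap V_{j'}\ne\emptyset$. By the last two properties, every vertex has finite degree. Let $J_0$ be the connected component of an index $j$ with $y_0\in V_j$.

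*Step 3: the component $J_0$ is infinite.* Suppose that it is finite, and put $L=S\cap\bigcup_{j\in J_0}V_j$. By the definition of the edges,

$$S\setminus L=S\cap\bigcup_{j\notin J_0}V_j .$$

Thus $L$ and $S\setminus L$ are both open in $S$, and so both are closed in $Y$. In particular $L$ is compact. Hence there are an open set $O$ with $O\cap S=L$ and a polytope $\Pi$ of $Y$ containing $y_0$ and $A(O)$.

Take a continuous $\mu:Y\to[0,1]$ equal to $1$ on $L$ and to $0$ outside $O$. The continuous map

$$y\mapsto(1-\mu(y))\,y_0+\mu(y)A(y)$$

sends $\Pi$ into itself. By the Brouwer theorem it has a fixed point $y$, and $y\in S$. If $y\in O$, then $y\in L$ and $y=A(y)$, against Step 1. If $y\notin O$, then $y=y_0\in L\subseteq O$, which is also impossible.

*Step 4: the curve.* König's lemma gives distinct indices $j_0,j_1,\dots$ and points $w_k\in V_{j_k}\cap V_{j_{k+1}}$. Let $\gamma$ be the piecewise affine curve with $\gamma(k)=w_k$. By convexity, $\gamma([k,k+1])\subseteq V_{j_{k+1}}$. The indices are distinct and $\{T(V_j)\}$ is locally finite, so $T\circ\gamma$ escapes. □

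**Corollary 3.1.** *A metrizable absolute retract has the fixed point property if and only if it has no closed subset homeomorphic to $[0,\infty)$.*

**Proof.** Let $M$ be the retract. If $\sigma$ parametrizes a ray of $M$, the map $\sigma\circ h$ of Lemma 2.3 has no fixed point.

Conversely, let $k:M\to M$ be continuous without fixed points. Every metric space embeds as a closed subset of a normed space $E$ [17]. Let $R:E\to M$ be a retraction. Then $k\circ R:E\to E$ has no fixed point. Theorem 3.1 gives a curve in $M$ that escapes in $E$, and Lemma 2.1 gives a ray. □

To pass to quasivariational problems, we adapt the selection argument in the proof of [8, Theorem 3.1].

**Lemma 3.1.** *Let $K:C\rightrightarrows X$ satisfy* (i). *Let $m:K(C)\times X\to\mathbb R$ be upper semicontinuous, with $m(y,\cdot)$ quasiconvex and $m(y,y)=0$ for every $y\in K(C)$. Put*

$$\Sigma=\{(x,y)\in\operatorname{gph}K:\ m(y,z)\ge0\ \ \forall z\in K(x)\}.$$

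*There are continuous maps $r,\varphi:C\times X\to X$, with $r(x,y)\in K(x)$ and $\varphi(x,y)\in K(x)$, such that*

$$y\in K(x)\ \Rightarrow\ r(x,y)=y,\qquad\qquad\varphi(x,y)=y\ \Rightarrow\ (x,y)\in\Sigma. \tag{1}$$

**Proof.** Let $G=\operatorname{gph}K$. Since $G$ is closed, the map on $C\times X$ equal to $\{y\}$ on $G$ and to $K(x)$ elsewhere is lower semicontinuous. Michael's theorem gives $r$.

Put $O=G\setminus\Sigma$. If $(x_0,y_0)\in O$, choose $z_0\in K(x_0)$ with $m(y_0,z_0)<0$. Since $r(x_0,z_0)=z_0$, we have $m(y,r(x,z_0))<0$ for all $(x,y)\in G$ near $(x_0,y_0)$. Thus $O$ is open in $G$, and Lemma 2.2 gives a continuous $\zeta:O\to X$ with $\zeta(x,y)\in K(x)$ and $m(y,\zeta(x,y))<0$. In particular $\zeta(x,y)\ne y$.

Choose a continuous $\theta:G\to[0,1]$ that is positive exactly on $O$. Define $\varphi_0(x,y)=y$ on $\Sigma$ and

$$\varphi_0(x,y)=y+\theta(x,y)\,\frac{\zeta(x,y)-y}{1+\|\zeta(x,y)-y\|}\qquad\text{on }O .$$

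The bound $\|\varphi_0(x,y)-y\|\le\theta(x,y)$ shows that $\varphi_0$ is continuous on $G$. Moreover $\varphi_0(x,y)\in K(x)$, and $\varphi_0(x,y)\ne y$ on $O$. Set $\varphi(x,y)=\varphi_0(x,r(x,y))$. If $\varphi(x,y)=y$, then $y\in K(x)$, so $\varphi_0(x,y)=y$ and $(x,y)\in\Sigma$. □

For an admissible pair we apply the lemma to

$$m(y,z)=\max_{y^*\in\Phi(y)}\langle y^*,z-y\rangle ,$$

which is convex in $z$ and vanishes for $z=y$. To check upper semicontinuity, let $(y_n,z_n)\to(y,z)$ in $K(C)\times X$. The image under $\Phi$ of the compact set $\{y,y_1,y_2,\dots\}$ is weak\*-compact, hence bounded in norm by some $c$. Therefore

$$m(y_n,z_n)\le\max_{y^*\in\Phi(y_n)}\langle y^*,z-y\rangle+c\,(\|z_n-z\|+\|y_n-y\|),$$

and (ii) gives $\limsup m(y_n,z_n)\le m(y,z)$. By the minimax theorem, $(x,y)\in\Sigma$ exactly when $y$ solves $GVI(\Phi,K(x))$. In the rest of this section, $\Sigma$, $r$ and $\varphi$ refer to this choice of $m$.

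**Theorem 3.2.** *For a subset $Z$ of a Banach space $X$, the following are equivalent:*

(a) *$Z$ is rayless;*

(b) *for every nonempty approximatively compact convex $C\subseteq X$ and every admissible pair with $K(C)\subseteq Z$, the problem $GQVI(\Phi,K)$ has a projected solution.*

**Proof.** Assume (a), and suppose that a problem as in (b) has no projected solution. We claim that each $y_0\in X$ admits $\eta>0$ such that

$$\|y-y_0\|<\eta,\quad x\in C,\quad\Delta(x,y)<\eta\qquad\Longrightarrow\qquad\varphi(x,y)\ne y .$$

Otherwise there are $y_n\to y_0$ and $x_n\in C$ with $\Delta(x_n,y_n)\to0$ and $\varphi(x_n,y_n)=y_n$. Then $\Delta(x_n,y_0)\to0$, so a subsequence of $\{x_n\}$ converges to some $x\in P_C(y_0)$. By continuity $\varphi(x,y_0)=y_0$, and (1) makes $x$ a projected solution. This contradiction proves the claim.

By the claim, the interval-valued map

$$y\mapsto\{\eta>0:\ \varphi(x,y)\ne y\text{ for all }x\in C\text{ with }\Delta(x,y)<\eta\}$$

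has a constant selection near each point. Lemma 2.2 gives a continuous selection $\eta(\cdot)$. The same lemma, applied to $y\mapsto\{x\in C:\Delta(x,y)<\eta(y)\}$, gives a continuous $s:X\to C$ with $\Delta(s(y),y)<\eta(y)$. Hence

$$T(y)=\varphi(s(y),y)$$

defines a continuous map $X\to X$ that has no fixed point and takes its values in $K(C)\subseteq Z$. By Theorem 3.1, some curve in $Z$ escapes in $X$. This contradicts (a), by Lemma 2.1.

If (a) fails, let $\sigma$ be a curve in $Z$ escaping in $X$, and take $h$ from Lemma 2.3. The set $C=X$ is approximatively compact, and the pair $\Phi\equiv\{0\}$, $K(x)=\{\sigma(h(x))\}$ is admissible. A projected solution would satisfy $x=\sigma(h(x))$, so none exists. □

In [8, Corollary 3.1] the existence theorem is carried over to products by checking the hypotheses factor by factor. Raylessness behaves differently: compactness can be relaxed in one factor only. Note that the range of a map satisfying (i) on a convex set is path-connected, being the image of $r$.

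**Corollary 3.2.** *Let $X=X_1\times\dots\times X_I$ be a product of Banach spaces with the sum norm, and let $Z_i\subseteq X_i$ be nonempty and path-connected. The following are equivalent:*

(a) *every $Z_i$ is rayless, and at most one of them is not relatively compact;*

(b) *$GQVI(\Phi,\prod_iK_i)$ has a projected solution whenever $C=\prod_iC_i$ with each $C_i$ nonempty, approximatively compact and convex, each $K_i:C\rightrightarrows X_i$ satisfies* (i) *and $K_i(C)\subseteq Z_i$, and $\Phi$ satisfies* (ii).

**Proof.** The set $C$ is approximatively compact by [8, Lemma 2.1], and $\prod_iK_i$ satisfies (i). The counterexample in Theorem 3.2 has product form, since it is single-valued and defined on $X$. So (b) holds exactly when $Z=\prod_iZ_i$ is rayless.

Assume (a), with $Z_2,\dots,Z_I$ relatively compact. The first component of any curve in $Z$ converges along some $t_n\to\infty$, and the other components converge along a subsequence. Thus $Z$ is rayless.

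If some $Z_i$ contains a ray, so does $Z$. Finally, suppose that $\{a_n\}\subseteq Z_1$ and $\{b_n\}\subseteq Z_2$ have no convergent subsequences. Move from $(a_n,b_n)$ to $(a_{n+1},b_n)$ and then to $(a_{n+1},b_{n+1})$, changing one component at a time and keeping all the others fixed. The resulting curve escapes. □

If $C$ is fixed in advance, much larger ranges may be allowed. To describe them, we first replace the projection by an arbitrary continuous map.

**Lemma 3.2.** *Let $C$ be convex, let $(\Phi,K)$ be regular, and let $g:K(C)\to C$ be continuous. Suppose that there is no curve $\gamma$ in $K(C)$ for which $g\circ\gamma$ escapes in $C$. Then $x=g(y)$ for some $(x,y)\in\Sigma$.*

**Proof.** Define a continuous self-map of $C\times X$ by

$$T(x,y)=\big(x',r(x',y')\big),\qquad\text{where }\ y'=\varphi(x,y),\quad x'=g(y').$$

Let $\sigma$ be a curve in $C\times X$. Then $\gamma=\varphi\circ\sigma$ is a curve in $K(C)$, so $x_n=g(\gamma(t_n))$ converges in $C$ for some $t_n\to\infty$. The first component of $T(\sigma(t_n))$ is $x_n$. The second lies in $K(x_n)$, and hence converges along a subsequence. Thus $T\circ\sigma$ does not escape.

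By Theorem 3.1, $T$ has a fixed point $(x,y)$. Then $x'=x$ and $y'\in K(x)$, so $y=r(x,y')=y'$. Therefore $x=g(y)$, and $(x,y)\in\Sigma$ by (1). □

**Theorem 3.3.** *Let $C\subseteq X$ be convex with a single-valued continuous metric projection $p_C:X\to C$, and let $Z\subseteq X$. Every regular problem with $K(C)\subseteq Z$ has a projected solution if and only if there is no curve $\gamma$ in $Z$ for which $p_C\circ\gamma$ escapes. In particular, it suffices that $p_C(Z)$ be rayless.*

**Proof.** The set $C$ is closed, so escaping in $C$ and in $X$ are the same. Sufficiency is Lemma 3.2 with $g=p_C$. If $p_C\circ\gamma$ escapes, Lemma 2.3 gives a continuous $h:C\to[0,\infty)$ with $p_C(\gamma(h(x)))\ne x$. The regular pair $\Phi\equiv\{0\}$, $K(x)=\{\gamma(h(x))\}$ then has no projected solution. □

Theorem 3.3 applies to every nonempty closed convex subset of a uniformly convex Banach space.

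We now measure by how much existence can fail. The argument works for a general function in place of $\Delta$.

**Lemma 3.3.** *Let $C$ be a nonempty separable convex subset of a normed space, $Z$ a nonempty metric space, and $\psi:C\times Z\to\mathbb R$. Assume that each $\psi(x,\cdot)$ is continuous, and that the functions $\psi(\cdot,z)$, $z\in Z$, are quasiconvex and equicontinuous at each point of $C$. Put*

$$\delta=\sup_\gamma\ \inf_{x\in C}\ \liminf_{t\to\infty}\psi(x,\gamma(t)),$$

*where $\gamma$ runs over the curves in $Z$, and let $d\in\mathbb R$.*

(a) *If $d>\delta$, there is a continuous $g:Z\to C$ such that $\psi(g(z),z)<d$ for all $z$, and $g\circ\gamma$ does not escape in $C$ for any curve $\gamma$ in $Z$.*

(b) *If $d<\delta$, there is a continuous $k:C\to Z$ such that $\psi(x,k(x))>d$ for all $x$.*

**Proof.** (a) Fix $d'\in(\delta,d)$ and a dense sequence $\{x_n\}$ in $C$. Consider the open sets $U_n=\{z\in Z:\psi(x_n,z)<d'\}$. For each curve $\gamma$ in $Z$ there is $x\in C$ with $\liminf_{t\to\infty}\psi(x,\gamma(t))<d'$. By equicontinuity, $x$ can be taken among the $x_n$. So every curve visits some $U_n$ at arbitrarily large times. Constant curves show that the $U_n$ cover $Z$. Define

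$$\theta_n(z)=\min\Big\{1,\frac{(d-\psi(x_n,z))^+}{d-d'}\Big\},\qquad\lambda_n=\theta_n\prod_{j<n}(1-\theta_j),\qquad g=\sum_n\lambda_nx_n .$$

On $U_n$ we have $\theta_n=1$. Hence $\lambda_j=0$ there for $j>n$, and $\lambda_1+\dots+\lambda_n=1$. Thus $g$ is well defined and continuous, and

$$g(U_n)\subseteq\operatorname{co}\{x_1,\dots,x_n\}.$$

Every curve $g\circ\gamma$ therefore returns at arbitrarily large times to a compact subset of $C$, and does not escape. Finally, $\lambda_n(z)>0$ implies $\psi(x_n,z)<d$, so $\psi(g(z),z)<d$ by quasiconvexity.

(b) Choose $\gamma$ with $\inf_x\liminf_{t\to\infty}\psi(x,\gamma(t))>d$. By equicontinuity, the interval-valued map

$$x\mapsto\{s\ge0:\ \psi(x,\gamma(t))>d\text{ for all }t\ge s\}$$

has a constant selection near each point. Let $h$ be a continuous selection given by Lemma 2.2, and put $k=\gamma\circ h$. □

**Corollary 3.3.** *Under the assumptions of Lemma 3.3,*

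$$\sup_{k}\ \inf_{x\in C}\psi(x,k(x))=\sup_\gamma\ \inf_{x\in C}\ \liminf_{t\to\infty}\psi(x,\gamma(t)),$$

*where $k$ runs over the continuous maps $C\to Z$ and $\gamma$ over the curves in $Z$.*

**Proof.** Part (b) of the lemma gives the inequality $\ge$. For the converse, fix $k$ and $d>\delta$, and take $g$ from part (a). The map $g\circ k$ sends no curve to an escaping curve, so it has a fixed point $x$ by Theorem 3.1. Then $\psi(x,k(x))=\psi(g(k(x)),k(x))<d$. □

For compact $Z$ the right-hand side reduces to $\sup_z\inf_x\psi(x,z)$. One then recovers the classical minimax formula for continuous decision rules associated with Ky Fan's inequality [18].

Let $\delta(C,Z)\in[0,\infty]$ denote the number $\delta$ for $\psi=\Delta$ and $Z\subseteq X$. Define the *projection error* of a problem as

$$\operatorname{err}(\Phi,K)=\inf\{\Delta(x,y):\ x\in C,\ y\text{ solves }GVI(\Phi,K(x))\}.$$

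**Theorem 3.4.** *Let $C\subseteq X$ be nonempty, separable and convex, and let $Z\subseteq X$ be nonempty. Then*

$$\sup\big\{\operatorname{err}(\Phi,K):\ (\Phi,K)\text{ regular},\ K(C)\subseteq Z\big\}=\delta(C,Z).$$

*The supremum does not change if only single-valued maps $K$ are allowed.*

**Proof.** Let $d>\delta(C,Z)$, and take $g$ from Lemma 3.3(a). For any regular pair with $K(C)\subseteq Z$, Lemma 3.2 gives $(x,y)\in\Sigma$ with $x=g(y)$. Then $\Delta(x,y)<d$.

If $d<\delta(C,Z)$, take $k$ from Lemma 3.3(b). The regular pair $\Phi\equiv\{0\}$, $K(x)=\{k(x)\}$ has error at least $d$. □

**Remark 3.1.** The compactness of the individual values of $K$ cannot be dropped from Theorems 3.3 and 3.4. Let $D$ be closed, convex and noncompact. By [10] there is a continuous $k:D\to D$ without fixed points. Lemma 2.2 gives a continuous $\Phi:D\to X^*$ with $\langle\Phi(y),k(y)-y\rangle<0$. So $\Sigma$ is empty for $K\equiv D$, even when $C$ is a single point.

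These results relate to earlier work as follows.

- ▷ Theorem 3.2 contains Theorem 3.1 and Corollary 3.2 of [8], and it shows that no weaker condition on the range alone suffices. It does not contain [8, Theorem 3.3], where the graph of $K$ need not be closed.
- ▷ We do not require the compactness of $C$, as in [5, Theorem 4.2], the pseudomonotonicity of $\Phi$, as in [6, Theorem 4], or the asymptotic regularity of an iterative sequence, as in [7].
- ▷ For single-valued $K$, Theorem 3.2 extends the Banach space case of the best approximation theorems of Fan [19] and Reich [20] from relatively compact to rayless ranges.
- ▷ Theorems for contractive or condensing maps restrict the map rather than its range. They do not cover Example 1.2, and they do not follow from our results.

In the first example below, the range may fill a ball of an infinite dimensional Hilbert space, and exact solutions still exist.

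**Example 3.1.** In the Hilbert space $X=\mathbb R\times\ell_2$, let

$$C=\Big\{(s,u):\ \sum_n|u_n|\le s\Big\},\qquad Z=(-1,0)+\rho B,\qquad0<\rho<1 .$$

The set $C$ is a closed convex cone disjoint from $Z$. *Every regular problem with $K(C)\subseteq Z$ has a projected solution if and only if $\rho\le\sqrt{2/3}$.*

The polar cone of $C$ is $C^\circ=\{(s,v):\sup_n|v_n|\le-s\}$. Let $\rho^2\le2/3$ and $y=(s,v)\in Z$, so that $s<0$. Since $(1+s)^2+2s^2\ge2/3$, at most one index $n$ satisfies $|v_n|>-s$. If there is none, $p_C(y)=0$. Otherwise

$$p_C(y)=\tfrac12(|v_n|+s)\,\big(1,\operatorname{sgn}(v_n)e_n\big),$$

because this point $x\in C$ satisfies $y-x\in C^\circ$ and $\langle y-x,x\rangle=0$. Thus $p_C(Z)$ lies in a star, and Theorem 3.3 applies. For $1/2<\rho^2\le 2/3$ the set $p_C(Z)$ is not relatively compact, as one sees from the points $(-1/2,be_n)$ with $b$ slightly larger than $1/2$.

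If $\rho^2>2/3$, choose $b>1/3$ with $4/9+2b^2\le\rho^2$. Let $w$ be the polygonal curve through $e_1,\ e_1+e_2,\ e_2,\ e_2+e_3,\dots$. Then $\gamma=(-1/3,bw)$ is a curve in $Z$. Write $p_C(\gamma(t))=(s(t),u(t))$.

By symmetry, the support of $u(t)$ is contained in that of $w(t)$. By minimality, $s(t)=\sum_n|u_n(t)|\le\sqrt2\,\|u(t)\|$. So the only possible limit of $p_C(\gamma(t_n))$ with $t_n\to\infty$ is $0$. But some coordinate $w_n(t)$ equals $1$, and testing $\gamma(t)-p_C(\gamma(t))\in C^\circ$ against $(1,e_n)$ gives $\|p_C(\gamma(t))\|\ge(b-1/3)/\sqrt2$. Hence $p_C\circ\gamma$ escapes.

**Example 3.2.** Let $X=\ell_2$, $C=B$ and $Z=Ru+\rho B$, with $\|u\|=1$ and $0<\rho\le R-1$. The values $R=4$ and $\rho=2$ give the range in [8, Example 1.1]. We show that

$$\delta(C,Z)=1-\sqrt{1-\frac{\rho^2}{R(R-1)}}\,. \tag{2}$$

Given a curve $\gamma$ in $Z$, choose $t_n\to\infty$ such that $\gamma(t_n)\rightharpoonup y$ and $\|\gamma(t_n)-y\|\to\tau$. With $s=\|y\|\ge1$ we have $(s-R)^2+\tau^2\le\rho^2$, and

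$$\Delta(y/s,\gamma(t_n))\to1-D,\qquad D=\sqrt{s^2+\tau^2}-\sqrt{(s-1)^2+\tau^2}.$$

Conversely, for any such $(s,\tau)$, the value $1-D$ is realized by the curve $su+\tau w(t)$, where $w$ is a weakly null curve of unit vectors orthogonal to $u$. So we must minimize $D$ over this disc. A direct computation gives

$$(s-R)^2+\tau^2=\Big(\frac{s-1/2}{D}-D\big(R-\tfrac12\big)\Big)^2+(1-D^2)R(R-1).$$

Hence $D\ge D_0$, where $D_0$ is the square root in (2). Equality holds for

$$s=\tfrac12+D_0^2\big(R-\tfrac12\big),\qquad\tau^2=(1-D_0^2)\Big(D_0^2\big(R-\tfrac12\big)^2-\tfrac14\Big),$$

and the last quantity is nonnegative because $D_0^2\ge1/R$. This proves (2). For fixed $\rho$, the worst-case error is always positive and is asymptotic to $\rho^2/(2R^2)$ as $R\to\infty$.

The last example shows that curves cannot be replaced by sequences in the definition of $\delta(C,Z)$.

**Example 3.3.** Let $C=Z=\{y\in\ell_2:\ y_n\ge0,\ \sum_ny_n\le1\}$, so that $\Delta(x,y)=\|x-y\|$. Then $\delta(C,Z)=1/\sqrt2$.

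The polygonal curve through $e_1,e_2,\dots$ is weakly null and has norm at least $1/\sqrt2$. This gives the lower bound. For the upper bound, let $\gamma$ be any curve in $Z$.

- ▷ Suppose that all coordinates of $\gamma(t_k)$ are at most $1/2$ along some $t_k\to\infty$. Then $\|\gamma(t_k)\|^2\le1/2$, and a weak cluster point $y$ of this sequence satisfies $\liminf_{t\to\infty}\|\gamma(t)-y\|\le1/\sqrt2$.
- ▷ Otherwise exactly one coordinate exceeds $1/2$ for all large $t$, and by connectedness it is always the same. The remaining coordinates form a vector of norm at most $1/2$, and a weak cluster point gives the bound $1/2$.

Thus the minimal displacement $\inf_x\|x-k(x)\|$, in the sense of Goebel [21], is at most $1/\sqrt2$ for every continuous $k:C\to C$, and this constant is optimal. The sequence $\{e_n\}$ would give the value $1$, which is also the Hausdorff measure of noncompactness of $C$.

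## 4. Projected solutions for quasioptimization problems

Let $f:X\to\mathbb R$ and $K:C\rightrightarrows X$. Following [2], a point $\bar x\in C$ is a projected solution of the quasioptimization problem $QOP(f,K)$ if $\bar x\in P_C(\bar y)$ for some minimizer $\bar y$ of $f$ on $K(\bar x)$.

In [8, Theorem 4.2] this problem is solved for relatively compact $K(C)$, by means of the normal cones to the adjusted sublevel sets of $f$. Lemma 3.1 allows us to treat it directly. If approximate minimizers are accepted, even the values of $K$ need not be compact. Put $v(x)=\inf\{f(y):y\in K(x)\}$.

**Theorem 4.1.** *Let $C\subseteq X$ be nonempty and convex, let $K$ satisfy* (i), *and let $f$ be continuous and quasiconvex.*

(a) *If $C$ is approximatively compact and $K(C)$ is rayless, then $QOP(f,K)$ has a projected solution.*

(b) *If $C$ is separable and $K$ is upper semicontinuous with compact values, then for every $d>\delta(C,K(C))$ there are $x\in C$ and $y\in K(x)$ with $f(y)=v(x)$ and $\Delta(x,y)<d$.*

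(c) *If $C$ is separable and $v$ is finite and lower semicontinuous, then for every $d>\delta(C,K(C))$ and $\varepsilon>0$ there are $x\in C$ and $y\in K(x)$ with $f(y)<v(x)+\varepsilon$ and $\Delta(x,y)<d$.*

**Proof.** Lemma 3.1 applies to $m(y,z)=f(z)-f(y)$. For this choice, $(x,y)\in\Sigma$ means that $y$ minimizes $f$ on $K(x)$. The existence parts of Theorem 3.2, Lemma 3.2 and Theorem 3.4 use $\Phi$ only through the maps $r,\varphi$ and property (1). The same proofs therefore give (a) and (b).

For (c), fix $x_0\in C$ and choose $z\in K(x_0)$ with $f(z)<v(x_0)+\varepsilon$. Then $f(r(x,z))<v(x)+\varepsilon$ for $x$ near $x_0$. By Lemma 2.2, the convex-valued map $x\mapsto\{y\in K(x):f(y)<v(x)+\varepsilon\}$ has a continuous selection $k:C\to K(C)$. Corollary 3.3 gives $x\in C$ with $\Delta(x,k(x))<d$, and we take $y=k(x)$. □

The counterexamples in Theorems 3.2 and 3.4 have single-valued constraint maps, so they apply to every $f$. Hence the condition in (a) and the bound in (b) and (c) are optimal in the sense of those theorems. Part (c) covers moving balls $K(x)=a(x)+\rho(x)B$, with $a$ and $\rho\ge0$ continuous, whenever $f$ is also uniformly continuous on bounded sets.

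## 5. Conclusions

In the existence theorem of [8], the relative compactness of $K(C)$ can be replaced by the absence of rays, and by no weaker condition on the range alone. For a fixed convex set with continuous single-valued projection, Theorem 3.3 identifies all the ranges for which every regular problem is solvable. For a separable convex set and an arbitrary range, Theorem 3.4 gives the exact worst-case projection error of regular problems. In each case the obstruction is already exhibited by a single-valued constraint map whose values lie on one curve.

Two questions remain open here. We do not know whether separability can be removed from Theorem 3.4, and we have no counterpart of the exact criterion of Theorem 3.3 for set-valued metric projections.
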